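# Rolling horizon lot-sizing against n-optimal plans: the golden ratio for positive demands

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the economic lot-sizing problem with time-invariant costs when the planner knows demand for only $n$ periods at a time. Performance is measured against the best plan in which no lot covers more than $n$ periods. On-line heuristics, which ignore future demand, cannot guarantee a ratio below 2 for all $n$, and neither can the rolling Wagner–Whitin algorithm. We ask what can be achieved by making the best use of the known demands. For strictly positive demands we construct a policy with worst case ratio at most $\varphi=(1+\sqrt5)/2$ for every $n$. We also show that no smaller constant can be guaranteed for all $n$ by deterministic policies, even if they may produce arbitrary quantities. When zero demands are allowed, the best deterministic ratio is at most $1.88$ for every $n$ and asymptotically at least $5/3$.

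## 1 Introduction

In the economic lot-sizing (ELS) problem, demands over a finite number of periods must be met at minimum setup and holding cost. The algorithm of Wagner and Whitin (1958) solves the problem when all demands are known. In practice a planner often knows only the next $n$ periods, implements the first production decision, and plans again later. Simulation studies show that an exact algorithm applied in this way can be outperformed by simple rules (see Blackburn and Millen (1980)). This has led to modified objectives, such as those of Stadtler (2000) and Fisher et al. (2001).

Worst case analysis has concentrated on the simple rules. These are on-line heuristics: they decide on a setup without using future demand. Bitran et al. (1984) give such a heuristic with worst case ratio 2, and Vachani (1992) derives data dependent bounds. Axsäter (1985) proves a lower bound of 2 for a large class of rules. Van den Heuvel and Wagelmans (2007, 2010) extend this bound to all on-line heuristics.

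The work closest to ours is Section 6.2 of Van den Heuvel and Wagelmans (2007). They observe that rolling schedules with lots of at most $n$ periods can be arbitrarily more expensive than the unrestricted optimum. They therefore turn to the benchmark of Simpson (2001), the best plan with lots of at most $n$ periods, which they call $n$-optimal. They note that their lower bound of 2 survives this change when $n$ is large. However, that bound concerns on-line heuristics, and a planner with a rolling horizon does have information about the future.

This raises the question studied here. Can that information be used to get below 2, and if so, how far? For positive demands we show that the best deterministic worst case ratio tends to the golden ratio $\varphi\approx1.618$ as $n$ grows, and that one policy guarantees $\varphi$ for every $n$. If zero demands are allowed, one can still get below 2, but one cannot reach $\varphi$. In that case we obtain bounds but not the exact constant.

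Other analyses of limited demand information address different questions. Lee and Denardo (1986) bound the error caused by truncating the horizon. Ahlroth et al. (2010) study a variant of on-line lot-sizing and obtain asymptotically optimal performance as the look-ahead increases. In our setting the lots of the benchmark may grow with the look-ahead, and the ratio does not tend to 1. We are not aware of an earlier guarantee below 2 that holds for all $n$.

Our policy gives a credit for postponing the next setup. This idea is related to the partial setup cost of Stadtler (2000) and the ending inventory valuation of Fisher et al. (2001). The analysis uses the standard potential function method (see Borodin and El-Yaniv (1998)). Our worst case instances share with those of Van den Heuvel and Wagelmans the use of short bursts of demand separated by long gaps.

Section 2 contains the definitions. In Section 3 we construct a family of policies, which we analyze in Section 4. Section 5 gives the worst case instances and the main result. We discuss implications in Section 6 and conclude in Section 7.

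## 2 Definitions and first observations

An instance consists of demands $d_1,\dots,d_T\ge0$ with $d_1>0$. We put $d_t=0$ for $t>T$ and call the instance *positive* if $d_1,\dots,d_T>0$. A solution consists of production quantities $x_t\ge0$ such that the inventories $I_t=I_{t-1}+x_t-d_t$, with $I_0=0$, are nonnegative. By scaling costs and demands, we may take the setup cost and the unit holding cost equal to 1. The cost of a solution is then
$$|\{t:x_t>0\}|+\sum_{t=1}^T I_t .$$
Its minimum is denoted by $C^*(d)$.

**Definition 1** A *policy with planning horizon $n$* is a deterministic rule that chooses each $x_t$ as a function of $d_1,\dots,d_{t+n-1}$ and keeps all inventories nonnegative. The cost of policy $P$ is $C^P(d)$.

A policy may thus reconsider in every period and may produce more than the demand it has seen. Our lower bounds hold for this whole class, even if $T$ is known. The policies we construct do not know $T$, and they produce only known demand.

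**Definition 2** A *plan* is a set of setup periods containing period 1, where each demand is produced at the latest setup not after it. It is an *$n$-plan* if every positive demand is held for at most $n-1$ periods. A cheapest $n$-plan is *$n$-optimal*, and its cost is $C_n(d)$.

For positive instances, consecutive setups of an $n$-plan are at most $n$ periods apart. In general they may be further apart, since a stretch without demand needs no setup. By deleting empty lots and postponing setups, we may assume that an $n$-optimal plan has setups only in periods with positive demand.

The quantities of interest are
$$r^+(n)=\inf_P\ \sup_{d\text{ positive}}\frac{C^P(d)}{C_n(d)},\qquad r(n)=\inf_P\ \sup_{d}\frac{C^P(d)}{C_n(d)},$$
where the suprema range over all lengths $T$.

**Example 1** The rolling Wagner–Whitin policy solves the known $n$ periods optimally and implements the first lot. Let $n\ge2$, $0<y<1$ and $T=Nn$. Put $d_t=y/(n-1)$ if $n$ divides $t$, and $d_t=\eta$ otherwise, where $\eta>0$ is small. A single lot for periods $1,\dots,n$ costs less than 2, so the policy chooses it. The situation then repeats, and the total cost is at least $N(1+y)$. The cost of the $n$-plan $\{1,n,2n,\dots,Nn\}$ tends to $N+1$ as $\eta\to0$. Hence this policy has worst case ratio at least 2 on positive instances, for every $n\ge2$.

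## 3 Constructing a rolling horizon policy

### 3.1 The parameters

The policy has parameters $1<\rho<2$ and $\lambda>0$. Here $\rho$ is the ratio we aim for and $\lambda$ is the credit for postponing a setup. Write
$$\sigma=\rho-1,\qquad B=\sigma(1+\lambda).$$
Let $\ell=1$ when only positive instances are considered, and $\ell=2$ otherwise. We require
$$1+\frac1\rho-\lambda\ \le\ B\ \le\ \rho-\ell\lambda. \tag{1}$$
Since $B+\lambda=\sigma+\rho\lambda$, the right inequality gives $\rho\lambda\le1$. The left inequality then gives $\sigma\ge1/\rho$ and $B\ge1$. So
$$\lambda\le\sigma<1,\qquad 1\le B\le\sigma+\lambda. \tag{2}$$

### 3.2 Description of the policy

In Sections 3 and 4 we measure time in units of $n$ periods. Period $t$ is placed at time $(t-1)/n$ and its demand is multiplied by $n$, so that holding cost is still quantity times duration. A *demand time* is a time with positive demand. At a demand time $s$, the policy knows all demand in $[s,s+1)$.

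The policy keeps a *pointer* that moves continuously along the time axis. On reaching a demand time, the pointer stays there while it *books* that demand continuously, from none of it to all of it. Then it moves on. The pointer can be halted anywhere, including when a demand is partly booked. Booking is only an accounting device, and production will not split demands.

The policy works in rounds, one for each setup. A round starts with a setup at a demand time $s$ and with the pointer at a time $a\in[s,s+1)$. Initially $s=a=0$ and nothing is booked. Within a round we shift time so that $s=0$. The pointer may advance as far as time 1, but books nothing at time 1.

Let $e$ be the current time of the pointer, and let $\mu(\tau)$ be the quantity at time $\tau$ booked *in the current round*. Thus $\mu$ is supported on $[a,e]$. For $u\in[a,e]$ define
$$H^-(u)=\sum_{\tau<u}\tau\,\mu(\tau),\qquad H^+(u)=\sum_{\tau\ge u}(\tau-u)\,\mu(\tau),\qquad Y=\sum_\tau\tau\,\mu(\tau).$$
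Then $H(u)=H^-(u)+H^+(u)$ is the holding cost of $\mu$ with a second setup at $u$, and $Y$ is its holding cost without one. Finally, let
$$f(u)=1+\max\{0,\,H^-(u)-\lambda u\}+H^+(u),\qquad F=\min_{a\le u\le e}f(u).$$
So a setup at $u$ earns a credit $\lambda u$, which can only offset holding cost for demand before $u$. The policy is given in Table 1.

> **One round of policy RH$(\rho,\lambda)$**
>
> **Step 1.** Advance the pointer until, for the first time,
> $$1+\lambda(1-e)\ \le\ F\ \le\ \rho Y. \tag{3}$$
> If this happens, call the round *regular* and let $z$ be the largest minimizer of $f$. If (3) never holds, not even on reaching time 1, call the round *full* and let $z=e=1$.
>
> **Step 2.** Produce at time 0 all demand in $[0,z)$.
>
> **Step 3.** If $z$ is a demand time, it is the next setup, and the pointer stays where it is. Otherwise, move the pointer to the first demand time after $z$ and make that the next setup. If there is no such time, stop.

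*Table 1: The policy RH$(\rho,\lambda)$*

We check that Step 1 is well defined. The function $f$ is left-continuous. It is continuous and nonincreasing between demand times, and it can only jump upward, immediately after a demand time. Hence it has a largest minimizer.

Moreover, $Y$ and $F$ vary continuously as the pointer advances. This is clear while demand is being booked. While the pointer moves on from a time $\tau$ without booking, $F$ is the minimum of its previous value and $1+\max\{0,Y-\lambda e\}$. The latter expression is continuous in $e$ and is at least $f(\tau)$ at $e=\tau$. So if (3) holds at some position of the pointer, there is a first such position.

### 3.3 Properties of a round

From now on all quantities refer to the end of Step 1. Put
$$\Delta=1+H(z)-\lambda z.$$

**Lemma 1** *Every round has the following properties.*

*(a) We have $z>0$. If $z$ is not a demand time, then $z=e$.*

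*(b) We have $F\ge1+\lambda(1-e)$. If this inequality is strict, then $\rho Y\le F$.*

*(c) For $u\in[a,e]$ we have $H(u)\ge F-1$. For $u\in(z,e]$ we have $H^-(u)>\lambda u$ and $H(u)\ge F-1+\lambda u$.*

*(d) In a regular round $\Delta\le F$. In a full round $\Delta=1+Y-\lambda\le F+B-1$.*

**Proof** (a) This is clear for a full round. In a regular round $Y>0$, so $e>0$. If $a=0$, then $f(e)\le1+Y=f(0)$, so the largest minimizer is positive. If $z<e$ were not a demand time, $f$ would not increase immediately after $z$, contradicting the choice of $z$.

(b) At the start of a round $Y=0$, so (3) fails. By continuity, a regular round therefore ends with equality in one of the two inequalities of (3). In a full round the left inequality holds, because $F\ge1$ and $e=1$. Hence the right one fails, and $\rho Y<F$.

(c) The first claim follows from $F\le f(u)\le1+H(u)$. If $z<u\le e$, the round is regular and $f(u)>f(z)$. As $H^+(u)\le H^+(z)$, the maximum in the definition of $f(u)$ must be positive. So $H^-(u)>\lambda u$ and $F\le f(u)=1+H(u)-\lambda u$.

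(d) In a regular round $\Delta\le f(z)=F$. In a full round $H(z)=Y<F/\rho\le F-1+1/\rho$, and the claim follows from (1). □

By (a), Step 3 never moves the pointer backward or past unbooked demand. The setups are strictly increasing demand times, so the policy stops, and by then all demand is booked. Each production quantity depends only on known demand, and the result is an $n$-plan.

## 4 Worst case analysis of the policy

### 4.1 Comparison within one round

For $u_0\le a\le u_1\le\dots\le u_k\le e$, let $G(u_0,\dots,u_k)$ be the holding cost of $\mu$ under setups at these times. In particular, $G(0)=Y$ and $G(0,u)=H(u)$. For $k\ge1$,
$$G(0,u_1,\dots,u_k)\ \ge\ \sum_{i=1}^kH(u_i)-(k-1)Y. \tag{4}$$
Indeed, a unit demanded at $\tau$ is held for at least $\tau-\sum_{i\ge1:\,u_i\le\tau}u_i$, and $u_i\sum_{\tau\ge u_i}\mu(\tau)=Y-H(u_i)$.

A competing plan whose last setup is later than $z$ has an advantage in the next round. We will keep the following reserve against it:
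$$\psi(u)=\begin{cases}0&\text{for }u\le z,\\ B-\sigma\lambda(e-u)&\text{for }z<u\le e.\end{cases}$$
Note that $0\le\psi\le B$. By Lemma 1(b) and (d),
$$\Delta+\psi(u)\le\begin{cases}F+B-1&\text{for }u\le z,\\ F+\min\{B,\ \sigma(F+\lambda u)\}&\text{for }z<u\le e.\end{cases}\tag{5}$$

**Lemma 2** *If $u_0\le0$ and $z<u\le e$, then*
$$\rho-\lambda(u-u_0)+\rho\,G(u_0,u)\ \ge\ \Delta+\psi(u).$$

**Proof** Let $Q=\sum_{\tau<u}\mu(\tau)$. By Lemma 1(c), $uQ\ge H^-(u)>\lambda u$, so $Q>\lambda$. Since $G(u_0,u)=H(u)+|u_0|Q$, the left-hand side is at least
$$\rho-\lambda u+\rho H(u)\ \ge\ \rho-\lambda u+\rho(F-1+\lambda u)=F+\sigma(F+\lambda u).$$
Now apply (5). □

**Lemma 3** *Let $k\ge1$ and $a\le u_1\le\dots\le u_k\le e$. If $k\ge2$ or $u_1\le z$, then*
$$V(u_1,\dots,u_k):=B+\rho(k-1)-\lambda(u_k-u_1)+\rho\,G(0,u_1,\dots,u_k)\ \ge\ \Delta+\psi(u_k).$$

**Proof** We show that $V$ is at least the relevant bound in (5). By Lemma 1(b), the following cases are exhaustive.

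- $k=1$. Then $u_1\le z$ and $V=B+\rho H(u_1)\ge B+F-1$.

- $k\ge2$ and $F=1+\lambda(1-e)$. Then $V\ge B+\rho-\lambda e\ge B+F$, because $\rho\ge1+\lambda$.

- $k\ge2$ and $\rho Y\le F$. Let $\chi=1$ if $u_k>z$ and $\chi=0$ otherwise. By (4) and Lemma 1(c),
$$\rho\,G(0,u_1,\dots,u_k)\ge\rho k(F-1)+\rho\chi\lambda u_k-(k-1)F.$$
Hence
$$V\ge B+\rho(F-1)+(k-1)\sigma F+(\rho\chi-1)\lambda u_k.$$
If $\chi=0$, this is at least $B+F-1$, because $\sigma F\ge\lambda\ge\lambda u_k$. If $\chi=1$, it is at least $F+\sigma(F+\lambda u_k)$, because $B\ge1$. □

### 4.2 The performance guarantee

**Theorem 4** *If (1) holds with $\ell=1$, then RH$(\rho,\lambda)$ costs at most $\rho\,C_n(d)$ for every $n$ and every positive instance $d$. If (1) holds with $\ell=2$, the same is true for every instance.*

**Proof** Fix an $n$-optimal plan with setups only at demand times. We call it *the plan*. At the start of a round with setup $s$ and pointer time $a$, define:

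- $u$: the last setup of the plan at or before $a$;
- $O$: the number of setups of the plan at or before $a$, minus one, plus its holding cost for all demand booked so far;
- $A$: the sum of $1+H(z)$ over the completed rounds.

Let $\Phi=\rho O-A+\lambda(s-u)$. We prove by induction that
$$\Phi\ge0,\qquad\text{and}\qquad \Phi\ge B-\sigma\lambda(a-u)\ \text{ if }u>s. \tag{6}$$
Initially $u=s$ and $\Phi=0$.

Consider a round and shift time so that $s=0$. Put $u_0=u$, and let $u_1<\dots<u_k$ be the setups of the plan in $(a,e]$. If $z$ is not a demand time, so that $z=e$, we adjust this list in two situations.

- If Step 3 moves the pointer to a time $p$ at which the plan has a setup, we include that setup and treat it as being at $e$.
- If the policy stops, we give the plan a *dummy* setup at $e$.

Neither adjustment changes the holding cost of $\mu$. With $z$ as the current setup of the policy, the new value of the potential is
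$$\Phi'=\Phi+\rho k-\lambda(u_k-u_0)+\rho\,G(u_0,\dots,u_k)-\Delta.$$
It suffices to prove
$$\Phi'\ge\psi(u_k). \tag{7}$$
Indeed, if $z$ is a demand time, (7) is (6) for the next round. If Step 3 moves the setup from $e$ to $p$, the potential is unchanged when the plan has a setup at $p$, and it increases otherwise. In both situations the next round starts with $u\le s$.

*Case 1: $u_0\le0$ and $k=0$.* There is no dummy setup, so the policy has a next setup. This is a demand time that the plan serves from $u_0$, so it lies before $u_0+1\le1$. Hence the round is regular, and
$$\Delta\le F\le\rho Y\le\rho\,G(u_0).$$
So $\Phi'\ge0=\psi(u_0)$.

*Case 2: $u_0\le0$ and $k\ge1$.* The plan serves the demand at time 0 from $u_0$, so $u_0>-1$. If $k=1$ and $u_1>z$, then (7) follows from Lemma 2. If $k=1$ and $u_1=z$, then $G(u_0,z)\ge H(z)$ gives
$$\Phi'\ge\sigma(1+H(z))+\lambda u_0\ge\sigma-\lambda\ge0.$$

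In the remaining situations $u_1$ is not the dummy setup, and we have $u_1-u_0\le\ell$. For positive instances this holds because consecutive setups of the plan are at most one time unit apart. For general instances it holds because $u_0>-1$ and $u_1\le1$. By (1), $\rho-\lambda(u_1-u_0)\ge B$. Also, replacing $u_0$ by 0 does not increase $G$. Therefore $\Phi'\ge V(u_1,\dots,u_k)-\Delta$, and Lemma 3 gives (7).

*Case 3: $0<u_0\le a$.* For $\xi\in[0,a]$ put
$$L(\xi)=B-\sigma\lambda(a-\xi)+\rho k-\lambda(u_k-\xi)+\rho\,G(\xi,u_1,\dots,u_k),$$
where the term $\lambda(u_k-\xi)$ is omitted if $k=0$. By (6), $\Phi'\ge L(u_0)-\Delta$. As $\mu$ is supported on $[a,e]$, the function $L$ is affine. So it is enough to show that $L(a)$ and $L(0)$ are at least $\Delta+\psi(u_k)$. For $k=0$ this target is $\Delta$, since $u_0\le a\le z$.

First, $L(a)=V(a,u_1,\dots,u_k)$, and Lemma 3 applies because $a\le z$.

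Next consider $L(0)$, and note that $B-\sigma\lambda a\ge\sigma$. If $k\ge1$, then
$$L(0)\ge\rho k-\lambda u_k+\rho\,G(0,u_1,\dots,u_k).$$
For $k=1$ and $u_1>z$ we apply Lemma 2. Otherwise $\rho-\lambda u_1\ge B$ gives $L(0)\ge V(u_1,\dots,u_k)$, and we apply Lemma 3. If $k=0$, then $L(0)\ge\sigma+\rho Y$. In a regular round this is at least $F\ge\Delta$. In a full round it is at least $1-\lambda+Y=\Delta$ by (2). This completes the proof of (7).

After the last round all demand is booked and $u_k=z$. The dummy setup makes up for the one subtracted in $O$, so $O=C_n(d)$. Hence $A\le\rho\,C_n(d)$.

Finally, $A$ is at least the cost of the policy. It counts one setup per round. A unit booked in a round and demanded before $z$ is charged its true holding cost. A unit demanded at or after $z$ is charged from time $z$, and it is produced at $z$ or later. □

**Corollary 5** *For every $n$ we have $r^+(n)\le\varphi$ and $r(n)\le1.88$.*

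**Proof** For $\ell=1$ take $\rho=\varphi$ and $\lambda=1/\varphi$. All three terms in (1) then equal 1. For $\ell=2$ take $\rho=47/25$ and $\lambda=25/72$. Then $B=\rho-2\lambda=1067/900>1.185$, while $1+1/\rho-\lambda=1+625/3384<1.185$. □

For this policy the bound $\varphi$ is tight for every $n\ge2$. In Example 1 with $y<1/\varphi$ and small $\eta$, all rounds are full, and the ratio can be made arbitrarily close to $1+y$.

## 5 Worst case instances

We return to the original units of time and demand. The instances rest on one observation: the inventory at the end of period $t$ is chosen before $d_{t+n}$ is known.

### 5.1 A building block

Let $m\ge2$ be an integer and let $n\ge m^{m^2+1}$. Put $E_j=1+jn$, $T=E_m$ and $d_1=1$. For $j=1,\dots,m$, *block $j$* consists of periods $E_{j-1}+1,\dots,E_j$. In it we mark the periods
$$p_{j,i}=E_j-g_{j,i},\qquad\text{where } g_{j,i}=m^{jm+1-i}\quad(i=1,\dots,m+1).$$
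We have $1\le g_{j,i}\le n/m$, and $g_{j+1,i'}\ge g_{j,i}$ for all $i,i'$. So marked periods in consecutive blocks are at most $n$ apart, and less than $n$ apart if the later one has index $i'\le m$. The same holds for period 1 and the marked periods of block 1, so we regard period 1 as the marked period of a block 0.

A block of *height* $y\in(0,1]$ has demand $y/(mn)$ in each of $p_{j,1},\dots,p_{j,m}$, and no other demand before $E_j$. Once the earlier blocks and the height are fixed, a given policy determines
$$v=nI_{E_{j-1}}$$
independently of $d_{E_j}$ and later demands. An adversary may therefore choose $d_{E_j}$, and the height of the next block, as functions of $v$. If $v<y$, let $i\le m$ be the smallest index with $iy/m>v$.

Table 2 lists three moves of the adversary. Along with the instance, the adversary builds a *reference plan* with setups only in marked periods. An entry with an asterisk requires a reference setup in the preceding block.

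| Move | Condition | $d_{E_j}$ | Nominal policy cost $\alpha$ | Reference setup | Nominal reference cost $\beta$ |
|---|---|---|---|---|---|
| I | $v\ge y$ | $v/n$ | $1+v$ | $p_{j,1}$ | $1$ |
| II | $v<y$ | $1/g_{j,i}$ | $2+v$ | $p_{j,i+1}$ (*) | $1+v$ |
| III | $v<y$ | $0$ | $1+v$ | $p_{j,1}$, or none (*) | $1$, or $y$ respectively |

*Table 2: The moves of the adversary*

To block $j$ we assign the policy's setups in the block and its inventories $I_{E_{j-1}},\dots,I_{E_j-1}$. For the reference plan we assign its setup in the block, if any, and the holding cost of the block's demands.

**Lemma 6** *In each move, the policy's cost for the block is at least $(1-1/m)\alpha$. The reference cost is at most $\beta+2\alpha/m$, and the reference plan holds each demand for fewer than $n$ periods.*

**Proof** We drop the index $j$ from $p$ and $g$. The block has no demand before $p_1$, so the inventories up to period $p_1-1$ cost at least $(n-g_1)v/n\ge(1-1/m)v$. In each move the block's demand exceeds $v/n$, so the policy has a setup in the block.

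In move II it has a setup no later than $p_i$. Either it has another one in $p_i+1,\dots,E_j$, or each of the $g_i$ inventories $I_{p_i},\dots,I_{E_j-1}$ is at least $1/g_i$. Both alternatives add at least 1. This proves the first claim.

A reference setup at $p_1$ holds each demand for at most $n/m$ periods. The holding cost is then at most $(y+v)/m\le2v/m$ in move I, and at most $1/m$ in move III. Without a setup in move III, all demand is served from the preceding block. It is held for fewer than $n$ periods, at cost at most $y$.

In move II the first $i$ demands are served from the preceding block, at cost at most $iy/m\le v+1/m$. The other demands before $E_j$ cost at most $1/m$, and $d_{E_j}$ costs $g_{i+1}/g_i=1/m$. The total, including the setup, is at most $1+v+3/m\le\beta+2\alpha/m$. □

Let $\Pi$ be the sum of $\alpha$ over the blocks used. If the sum of $\beta$ is at most $\Pi/c$, then by Lemma 6 the ratio of policy cost to reference cost is at least
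$$\frac{(1-1/m)\,\Pi}{1+\Pi/c+2\Pi/m}. \tag{8}$$

### 5.2 Positive demands

We can now prove the main result.

**Theorem 7** *If $m\ge2$ is an integer and $n\ge m^{m^2+1}$, then*
$$\frac{m-1}{m+5}\,\varphi\ \le\ r^+(n)\ \le\ \varphi.$$
*In particular, $\lim_{n\to\infty}r^+(n)=\varphi$.*

**Proof** The upper bound is in Corollary 5. For the lower bound, give every block height $1/\varphi$. Use move I if $v\ge1/\varphi$ and move II otherwise. The reference plan then has a setup in every block. In move I, $\alpha/\beta\ge1+1/\varphi=\varphi$. In move II,
$$\frac\alpha\beta=1+\frac1{1+v}\ge1+\frac1\varphi=\varphi.$$
As $\Pi\ge m$, expression (8) with $c=\varphi$ is at least $\varphi(m-1)/(m+3\varphi)\ge\varphi(m-1)/(m+5)$.

It remains to make the instance positive. Given a policy $P$ and $\eta>0$, let $P_\eta$ be the policy that, on $d$, produces the quantities chosen by $P$ on $d^\eta=(d_1+\eta,\dots,d_T+\eta)$. Its inventory in period $t$ exceeds that of $P$ by $t\eta$. So it is feasible, and
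$$C^P(d^\eta)\ge C^{P_\eta}(d)-\eta T^2.$$
Construct $d$ against $P_\eta$ as above. The reference setups are at most $n$ apart, and the last lot has at most $n$ periods. So they form an $n$-plan for $d^\eta$ as well, with cost increased by at most $\eta T^2$. Since $T$ does not depend on $\eta$, letting $\eta\to0$ proves the theorem. □

### 5.3 Instances with zero demands

When zero demands are allowed, the reference plan can skip a block. This makes the problem strictly harder.

**Theorem 8** *We have $\liminf_{n\to\infty}r(n)\ge5/3>\varphi$.*

**Proof** The adversary works in phases of at most three blocks. The $k$-th block of a phase has height $y_k$ and threshold $\theta_k$, where
$$(y_1,\theta_1)=\left(\tfrac23,\tfrac12\right),\qquad (y_2,\theta_2)=\left(\tfrac5{18},\tfrac14\right),\qquad (y_3,\theta_3)=\left(\tfrac1{20},\tfrac1{20}\right).$$
The adversary uses move I if $v\ge y_k$. Otherwise it uses move II if $v\le\theta_k$, and move III if $v>\theta_k$. Moves I and II end the phase, so the phase ends in the third block at the latest.

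Move III has $\alpha>3/2$ in the first block and $\alpha>5/4$ in the second. The reference setups are chosen when the phase has ended, as shown in Table 3, where $v$ refers to the last block.

| Last block and move | Range of $v$ | $\sum\alpha$ at least | Blocks with a reference setup | $\sum\beta$ |
|---|---|---|---|---|
| 1, I | $v\ge2/3$ | $5/3$ | 1 | $1$ |
| 1, II | $v\le1/2$ | $2+v$ | 1 | $1+v$ |
| 2, I | $v\ge5/18$ | $25/9$ | 2 | $5/3$ |
| 2, II | $v\le1/4$ | $7/2+v$ | 1, 2 | $2+v$ |
| 3, I | $v\ge1/20$ | $19/5$ | 1, 3 | $41/18$ |
| 3, II | $v<1/20$ | $19/4+v$ | 2, 3 | $8/3+v$ |

*Table 3: The possible outcomes of a phase*

Each phase ends with a reference setup in its last block, and all requirements marked in Table 2 are met. In every row $\sum\alpha\ge\frac53\sum\beta$. Start a new phase as long as at least three blocks remain, and give any unused blocks zero demand. Then $\Pi\ge m-2$, and (8) with $c=5/3$ tends to $5/3$ as $m\to\infty$. □

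## 6 Discussion and implications

### 6.1 Comparison with the unrestricted optimum

If demand is bounded away from zero and the planning horizon is long enough, our guarantee holds against the true optimum.

**Proposition 9** *If $d_t\ge p>0$ for $t=1,\dots,T$ and $n\ge2/\sqrt p$, then RH$(\varphi,1/\varphi)$ costs at most $\varphi\,C^*(d)$.*

**Proof** Some optimal solution is a plan (Wagner and Whitin, 1958). Suppose it has a lot of $q\ge n+1$ periods. An extra setup after the first $\lfloor q/2\rfloor$ of them saves at least $p\lfloor q/2\rfloor\lceil q/2\rceil>pn^2/4\ge1$ in holding cost, which contradicts optimality. Hence $C_n(d)=C^*(d)$, and Theorem 4 applies. □

The economic order cycle for demand rate $p$ is $\sqrt{2/p}$. So it suffices to know demand for $\sqrt2$ such cycles, however large or irregular the demands above $p$ are.

### 6.2 Limited storage time

Suppose that a product may be stored for at most $n-1$ periods and may not be discarded. Then $C_n(d)$ is the true optimal cost, and our policies respect the storage limit. Any policy that respects the limit is covered by Definition 1. Hence, for positive demands and a planning horizon of $n$ periods, the best deterministic ratio against the true optimum tends to $\varphi$.

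### 6.3 Producing beyond the planning horizon

One may try to improve a rolling schedule by extrapolating demand and producing for periods not yet known. Deterministic methods of this kind fall under Definition 1, provided that their estimates use only observed demands. They may perform better on average. By Theorem 7, however, for large $n$ and positive demands their worst case ratio against the $n$-optimal plan cannot be substantially below that of RH$(\varphi,1/\varphi)$, which uses no estimates.

## 7 Conclusion

We determined how much the demand information in a rolling horizon is worth in the worst case, for time-invariant costs, positive demands and the $n$-optimal benchmark. The best deterministic ratio tends to the golden ratio, whereas the rolling Wagner–Whitin policy has ratio at least 2 for every $n\ge2$. With zero demands the best ratio lies asymptotically between $5/3$ and $1.88$, and its exact value remains open. Our lower bounds require long planning horizons, so it would also be of interest to find optimal policies for small $n$.
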